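# The Cost of Measuring Redundancy in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Gupta and Vaidya bound the error of distributed gradient descent with $f$ Byzantine agents and $r$ stragglers in terms of a parameter $\epsilon$, which describes the redundancy of the agents' cost functions. We ask what it costs to find out the value of $\epsilon$. Let the costs be defined on $\mathbb R^d$ with condition number $\kappa$, and first let $f=0$. Once the fault-free problem is solved, one round of gradient queries determines $\epsilon$ within a factor $\kappa$. We show that every smaller factor $C$ requires a number of rounds exponential in $d$. Up to a polynomial in $d$ and a factor 3 in the base, the worst-case number of rounds is

$$\left(\frac{\sqrt\kappa-1/\sqrt\kappa}{\sqrt C-1/\sqrt C}\right)^{d-1}.$$

The upper bound is independent of the number of agents. Both bounds extend to $f>0$ with a factor 6 in $C$, and a similar lower bound holds for arbitrary communication protocols. Least-squares costs behave differently: in fixed dimension, $\epsilon$ has a fully polynomial approximation scheme whatever the condition number, although computing it exactly is NP-hard in the plane.

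## 1 Introduction

Distributed optimization often has to run on agents that are slow or untrustworthy, and its accuracy then depends on how much any small group of agents matters. Consider a server and $n$ agents, where agent $i$ holds a cost function $Q_i:\mathbb R^d\to\mathbb R$ and $d\ge2$. For a nonempty set $S\subseteq[n]$, write

$$Q_S=\frac1{|S|}\sum_{i\in S}Q_i,\qquad x_S=\arg\min_x Q_S(x).$$

The assumptions below make the minimum points that we use unique. The system is meant to tolerate $f$ Byzantine agents and $r$ stragglers. Throughout, $k=2f+r$ and $1\le k<n$.

**Definition 1 ($(f,r;\epsilon)$-redundancy [1]).** The costs are $(f,r;\epsilon)$-redundant if $\|x_S-x_{\widehat S}\|\le\epsilon$ whenever $\widehat S\subseteq S\subseteq[n]$, $|S|=n-f$ and $|\widehat S|\ge n-k$. We denote the least such $\epsilon$ by $\epsilon^\star$.

Liu, Gupta and Vaidya [1] prove error bounds proportional to $\epsilon^\star$. An operator who wants to turn such a bound into a number, or to decide how many stragglers may be ignored, must therefore know $\epsilon^\star$. The authors remark that it is hard to compute, and their experiments proceed without it. We ask **how much work is needed to measure the redundancy of a given system**.

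### 1.1 Tests of redundancy

Let $\mathcal S=\{S\subseteq[n]: n-k\le|S|\le n-f\}$.

**Assumption 1.** Each gradient $\nabla Q_i$ is $\mu$-Lipschitz.

**Assumption 2.** For each $S\in\mathcal S$, the function $Q_S$ is $\gamma$-strongly convex.

For $f=0$ these are the assumptions of [1]. For $f>0$ we ask strong convexity of smaller sets than [1] does. Put $\kappa=\mu/\gamma$.

Fix the reference set $S_0=\{1,\dots,n-f\}$, and define

$$z=x_{S_0},\qquad \rho=\max_{S\in\mathcal S}\|x_S-z\|.$$

If $f=0$, then $\rho=\epsilon^\star$. In general,

$$\epsilon^\star/2\le\rho\le3\epsilon^\star. \tag{1}$$

The first inequality is the triangle inequality. For the second, extend $\widehat S\in\mathcal S$ to a set $S$ of size $n-f$, and apply Definition 1 along the chain $\widehat S,\ S,\ S\cap S_0,\ S_0$.

An agent that lies or stays silent could hold any cost. We therefore take the measurement in a calibration phase in which all agents answer truthfully. The server knows $n,f,r,\mu,\gamma$ and the point $z$. Finding $z$ is one ordinary optimization problem, and Section 3.1 shows that an approximation suffices.

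**Definition 2 ($C$-test).** Let $C>1$. Given $\epsilon>0$, a $C$-test accepts if $\rho\le\epsilon$ and rejects if $\rho>C\epsilon$. A randomized test must do so with probability at least $2/3$.

For $f=0$, this separates $(0,r;\epsilon)$-redundant costs from costs that are not $(0,r;C\epsilon)$-redundant. For $f>0$, inequality (1) turns a $C$-test for either of $\rho$ and $\epsilon^\star$ into a $6C$-test for the other.

### 1.2 The problem space

We consider three problems.

- **Problem G.** Minimize the number of *rounds* of a test. In a round, the server broadcasts a point and receives all $n$ gradients at that point.
- **Problem M.** Minimize the number of bits broadcast in a test, when messages and local computations are arbitrary.
- **Problem L.** Compute $\epsilon^\star$ efficiently when the costs are least-squares costs.

For $1<C<\kappa$, define

$$\psi(t)=\sqrt t-\frac1{\sqrt t},\qquad \theta=\frac{\psi(C)}{\psi(\kappa)}\in(0,1).$$

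When $C\ge2$, the value $\theta$ lies between $\frac12\sqrt{C/\kappa}$ and $\sqrt{C/\kappa}$. Table 1 summarizes the results.

| Problem | Upper bound | Worst-case lower bound |
|---|---|---|
| G, $C\ge\kappa$ | one round | |
| G, $C<\kappa$ | $O(d^{3/2}\log d)\,\theta^{-(d-1)}$ rounds | $\frac23(3\theta)^{-(d-1)}$ rounds, and always exponential in $d$ |
| M, $\theta\le1/6$ | | $\Omega\big(C^{-1}(6\theta)^{-(d-1)}\big)$ bits |
| L | fully polynomial approximation for fixed $d$ | exact value NP-hard for $d=2$ |

*Table 1: The cost of measuring redundancy.*

Section 2 reviews related work. Section 3 treats Problem G, Section 4 treats Problems M and L, and Section 5 discusses limitations. The proofs of the theorems are in the appendices.

## 2 Related work

**Redundancy in cost functions.** Gupta and Vaidya [4] characterized exact Byzantine resilience by exact redundancy, which for differentiable convex costs forces a common minimum point. The approximate notion was introduced in [2] and extended to stragglers in [1, 3]. The exhaustive algorithm of [2] measures redundancy by minimizing the relevant subset sums one by one, and [3] reports $\epsilon^\star$ for a regression example with ten agents. We know of no earlier lower bound on the rounds or communication needed for this task, nor of a test with $C<\kappa$ whose number of rounds is independent of $n$.

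**Auditing sensitivity to data removal.** Broderick, Giordano and Meager [5] estimate the effect of deleting a few samples by a first-order approximation. The closest work to Problem L is by Moitra and Rohatgi [6]. For least squares, they compute in time $n^{O(d^3)}$ the least *fractional* weight whose removal makes a coefficient vanish, and they prove a conditional lower bound as $d$ grows. Later algorithms certify bounds on particular data sets [7, 8]. Theorem 5 concerns the removal of whole agents. It gives a multiplicative guarantee on every instance, and hardness in fixed dimension.

**Locating minimum points.** Hendrickx and Rabbat [9] and Zamani, Glineur and Hendrickx [10] describe where the minimum point of a sum can lie, given partial information on its terms. Our test starts from a standard fact of this kind: one gradient confines the minimum point to a ball [11].

**Techniques.** The exponent $(d-1)/2$ and the use of a net on an enclosing sphere come from the approximation of convex bodies by polytopes [12, 13]. Hiding a change near a random direction is a standard device in oracle lower bounds for convex bodies [14]. Our approximation scheme combines trimmed dynamic programming [15], the linearization of polynomials used for coresets [16], and barycentric spanners [17].

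## 3 Problem G

### 3.1 A test independent of the number of agents

If $C\ge\kappa$, the server queries $z$ and accepts exactly when $\|\nabla Q_S(z)\|\le\mu\epsilon$ for all $S\in\mathcal S$. This is correct because

$$\gamma\|x_S-z\|\le\|\nabla Q_S(z)\|\le\mu\|x_S-z\|.$$

For smaller $C$, define the ball

$$B(y,g)=\left\{p:\ (\mu+\gamma)\langle g,y-p\rangle\ge\|g\|^2+\mu\gamma\|y-p\|^2\right\}. \tag{2}$$

By [11, Theorem 2.1.12], we have $x_S\in B(y,\nabla Q_S(y))$ for all $y\in\mathbb R^d$ and $S\in\mathcal S$.

> **Algorithm 1: Testing redundancy**
>
> **Step 1.** Let $R=2C\epsilon/(C+1)$. Choose a finite set $Y$ such that every point at distance exactly $R$ from $z$ is within $\theta R$ of $Y$. Query the gradients at each point of $Y$.
>
> **Step 2.** Accept if, for every $S\in\mathcal S$, the set $\bigcap_{y\in Y}B(y,\nabla Q_S(y))$ contains a point within $\epsilon$ of $z$. Otherwise reject.

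**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $1<C<\kappa$. Algorithm 1 is a $C$-test, and $Y$ can be chosen so that it uses*

$$O(d^{3/2}\log d)\,\theta^{-(d-1)}$$

*rounds, with an absolute implied constant. For fixed $d$, a variant uses $O(\theta^{-(d-1)})$ rounds and a number of arithmetic operations polynomial in $n$, $\kappa$ and $1/(C-1)$.*

Intuitively, the queries form a fence around $z$. The possible positions of $x_S$ form a convex set, and the fence is fine enough that this set cannot contain both a point well inside it and a point well outside it. One fence serves all subsets.

The proof does not use that the center $z$ is a minimum point. Suppose that the server only knows a point within $\xi\epsilon$ of $z$, where $\xi=\min\{1,C-1\}/(6d)$. It can run the test about that point, with threshold $(1+\xi)\epsilon$ and factor $C'=(C-\xi)/(1+\xi)$. Since $\psi(C')\ge(1-\frac1{2d})\psi(C)$, the bound at most doubles. Given a ball of radius $\Gamma\ge\epsilon$ containing $z$, the center-of-gravity method [18, Theorem 2.1] finds such a point in $O(d\log(\kappa\Gamma/(\xi\epsilon)))$ rounds, by returning the query with the smallest gradient.

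### 3.2 Lower bounds

Let

$$\Delta=\frac1{20}\min\{C-1,\ \kappa-C\},\qquad \eta=\frac{\Delta}{2\kappa}.$$

Call the system *large* if either of the following holds, where $c_0$ is an absolute constant:

1. $n-f\ge2k(3/\eta)^d$;
2. $k\ge c_0d/\eta^4$ and $n-f\ge2k$.

The first condition allows any $f$ and $r$. The second allows the number of agents to be linear in $d$.

**Theorem 2.** *Let $1<C<\kappa$. There is a number $\vartheta$ with $0<\vartheta<\min\{1,3\theta\}$, depending only on $C$ and $\kappa$, such that every randomized $C$-test for a large system needs at least*

$$\tfrac23\,\vartheta^{-(d-1)}$$

*rounds. This holds even if all costs are $\gamma$-strongly convex and differ from one another only by linear terms.*

Thus $C=\kappa$ is the exact boundary between one round and exponentially many. For fixed $d$ and $C$, the worst-case number of rounds is $\Theta(\kappa^{(d-1)/2})$ as $\kappa\to\infty$.

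Intuitively, the costs may be unusually flat in one narrow cone. This is invisible outside the cone, but the removal of the right agents pushes the minimum point far along it.

When the dimension is at least $n-1$ and $r$ is small, the same construction forces a round for a constant fraction of all straggler sets of size $r$.

**Theorem 3.** *Let $1<C<\kappa$, $f=0$, $d\ge n-1$ and $18r\theta^2\le1$. Every randomized $C$-test needs at least $\frac13\binom nr$ rounds.*

## 4 Problems M and L

### 4.1 Arbitrary messages

Each agent knows its own cost completely, so it might send something more informative than gradients. The next theorem shows that the exponential cost remains.

**Theorem 4.** *Let $1<C<\kappa$ and $\theta\le1/6$. Suppose that the system is large and $n\ge200C$. Every randomized $C$-test, with arbitrary broadcast messages and unlimited local computation, communicates*

$$\Omega\left(C^{-1}(6\theta)^{-(d-1)}\right)$$

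*bits in the worst case, with an absolute implied constant.*

Intuitively, a flat direction does harm only if many agents share it. Finding a shared direction is a set-disjointness problem.

### 4.2 Least-squares costs

Now let $Q_i(x)=\frac12x^\top A_ix-b_i^\top x$, with rational entries and $A_i\succeq0$. The server learns all $A_i$ and $b_i$ in $d+1$ rounds, so only computation remains.

**Theorem 5.** *Suppose that $\sum_{i\in S}A_i$ is positive definite for all $S\in\mathcal S$.*

*(a) For each fixed $d$, there is a deterministic algorithm that, given the costs, $f$, $r$ and a rational $\delta\in(0,1)$, finds sets $S,\widehat S$ as in Definition 1 with*

$$\|x_S-x_{\widehat S}\|\ge(1-\delta)\epsilon^\star.$$

*Its running time is polynomial in the input length and $1/\delta$.*

*(b) Deciding $(0,r;\epsilon)$-redundancy is coNP-hard for $d=2$. In particular, computing $\epsilon^\star$ is NP-hard.*

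Part (a) allows $\kappa$ to be exponential in the input length. Rounding the subset sums on a fixed grid would give a running time that depends on $\kappa$. The algorithm instead rounds their low-degree monomials, in coordinates chosen from the sums themselves.

### 4.3 Discussion

One might hope to replace $\epsilon^\star$ by a more accessible parameter that predicts the error equally well. The instances of Theorem 2 rule this out.

Take $f=0$ and run the method of [1], with diminishing step sizes and a projection set containing the ball of radius $\kappa$ about $z=0$. On the instance that must be accepted, (5) below and [1, Lemma 1] give $\limsup_t\|x^t\|\le1$ for every sequence of stragglers. On each instance that must be rejected, one fixed set of stragglers makes the iterates converge to a point of norm greater than $C$. So the lower bound also applies to estimating the method's actual worst-case error.

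## 5 Summary

We determined the cost of checking the hypothesis behind redundancy-based resilience. One round gives a factor $\kappa$. Every better factor takes a number of rounds exponential in the dimension, with a base identified within a factor 3. Arbitrary messages do not remove the exponential cost. For least squares in fixed dimension, any relative accuracy is attainable in polynomial time.

**Discussion on limitations.** We have not determined the exact base of the exponential. For $f>0$, the sharp boundary $C=\kappa$ is proved for $\rho$, and transfers to $\epsilon^\star$ only within a factor 6. The running-time exponents grow quickly with $d$, so the algorithms are not proposed for practical use. The lower bounds use costs with no bound on third derivatives, and classes such as logistic regression may be easier.

## Appendix A. Proofs of theorems in Section 3

Rescaling the costs and their argument lets us take $\gamma=1$, $\mu=\kappa$, and any convenient value of $\epsilon$. In this appendix $\epsilon=1$ and, after a translation, $z=0$.

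### A.1 Proof of Theorem 1

**Lemma 1.** *If $p,x\in B(y,g)$ and $y_0$ lies on the segment from $p$ to $x$, then*

$$\|y_0-p\|\,\|y_0-x\|\le\tfrac14\psi(\kappa)^2\|y-y_0\|^2.$$

*Proof.* Write $y_0=(1-t)p+tx$ and $e=y-y_0$. Then

$$(1-t)\|y-p\|^2+t\|y-x\|^2=\|e\|^2+\|y_0-p\|\,\|y_0-x\|.$$

Adding the inequalities (2) for $p$ and $x$ with weights $1-t$ and $t$ gives

$$\kappa\left(\|e\|^2+\|y_0-p\|\,\|y_0-x\|\right)\le(\kappa+1)\langle g,e\rangle-\|g\|^2\le\tfrac14(\kappa+1)^2\|e\|^2.$$

The claim follows because $(\kappa+1)^2/\kappa-4=\psi(\kappa)^2$. ∎

**First**, we prove correctness. If $\rho\le1$, then $x_S$ is the point required in Step 2, so the test accepts.

Conversely, suppose that the test accepts and that $\|x_S\|>C$ for some $S\in\mathcal S$. Let $p$ be the point found for $S$. Since $\|p\|\le1<R<C$, the segment from $p$ to $x_S$ contains a point $y_0$ of norm $R$. It satisfies

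$$\|y_0-p\|\,\|y_0-x_S\|>(R-1)(C-R)=\tfrac14R^2\psi(C)^2. \tag{3}$$

Choose $y\in Y$ with $\|y-y_0\|\le\theta R$. Both $p$ and $x_S$ lie in $B(y,\nabla Q_S(y))$. By Lemma 1, the left side of (3) is at most $\frac14\psi(\kappa)^2\theta^2R^2=\frac14R^2\psi(C)^2$, a contradiction.

**Second**, we bound $|Y|$. For $0<\varphi<\pi/2$, the unit sphere of $\mathbb R^d$ can be covered by $O(d^{3/2}\log d)(\sin\varphi)^{-(d-1)}$ caps of angular radius $\varphi$ [19]. The cap centered at $v$ lies in the ball of radius $\sin\varphi$ about $(\cos\varphi)v$. Take $\sin\varphi=\theta$ and scale by $R$.

**Third**, we give the efficient variant for fixed $d$. Project a grid on the boundary of a cube radially onto the sphere of radius $R<2$. This gives a set $Y$ of size $O(\theta^{-(d-1)})$ with covering radius $\theta R/2$.

If $\rho\le1$, then $\|\nabla Q_S(y)\|\le3\kappa$ for all $S\in\mathcal S$ and $y\in Y$. Each $Q_i$ is the difference of two sums over sets in $\mathcal S$, so $\|\nabla Q_i(y)\|\le6n\kappa$. The server rejects if this last bound fails.

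Otherwise it rounds each gradient to a grid, with Euclidean error at most $\zeta=\min\{1,\psi(C)^2/(320n)\}$. For $\|p\|\le1$, this changes the difference of the two sides of (2) by at most $20n\kappa\zeta$. The server runs Step 2 with the rounded gradients, and with (2) relaxed by that amount.

The test still accepts if $\rho\le1$. Any point $p$ that passes satisfies the true inequality (2) up to $40n\kappa\zeta$. The proof of Lemma 1 then bounds the left side of (3) by

$$\tfrac1{16}R^2\psi(C)^2+40n\zeta<\tfrac14R^2\psi(C)^2,$$

so the test still rejects if $\rho>C$.

By Helly's theorem, Step 2 need only be checked on $(d+1)$-tuples from $Y$. For a given tuple, the check depends only on $|S|$ and the $d(d+1)$ coordinates of the rounded gradient sums. These take polynomially many values, which dynamic programming over the agents lists. Each value requires an intersection test of constant size. ∎

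### A.2 Costs with hidden flat directions

Put $C_1=C+\Delta$, so that $C<C_1<\kappa$.

**Lemma 2.** *There are $\lambda\in(1,\kappa)$ and $\phi\in(0,\pi/2)$, depending only on $C$ and $\kappa$, with $\sin\phi<3\theta$ and the following property. For a unit vector $v$, let $K_v=\{x:\langle v,x\rangle>\|x\|\cos\phi\}$. For every finite set $V$ of unit vectors, there is a $1$-strongly convex function $F_V$ with $\kappa$-Lipschitz gradient such that:*

*(a) $\nabla F_V(0)=0$, and $\nabla F_V(C_1v)=\lambda v$ for all $v\in V$;*

*(b) $\nabla F_V(x)=\nabla F_\emptyset(x)$ for all $x\notin\bigcup_{v\in V}K_v$;*

*(c) for every unit vector $u$ and every $s\ge1$,*

$$\langle\nabla F_\emptyset(su),u\rangle=\lambda+s-1,\qquad \langle\nabla F_V(su),u\rangle\ge\lambda+s-C_1.$$

*Proof.* Let $\tau=(C_1-1)/(\kappa-1)$ and $a=(1-\tau)/2\in(0,\frac12)$. Set

$$\lambda=1+(\kappa-1)(1-a)=C_1+(\kappa-1)a.$$

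Let $\Psi_\emptyset(w)=a\max\{\|w\|-a,0\}$ if $\|w\|\le1-a$, and $\Psi_\emptyset(w)=+\infty$ otherwise. Let $\Psi_V$ be the maximum of $\Psi_\emptyset$ and the affine functions

$$\ell_v(w)=(C_1-a)(\langle v,w\rangle-a),\qquad v\in V.$$

Each $\Psi_V$ is closed, convex and nonnegative, and vanishes on the ball of radius $a$. Define

$$F_V(x)=\frac\kappa2\|x\|^2-(\kappa-1)\min_w\left\{\Psi_V(w)+\tfrac12\|x-w\|^2\right\},$$

and let $P_V(x)$ be the minimizing $w$. We use the standard properties of this proximal map [20]. It is monotone and $1$-Lipschitz, $P_V(x)=w$ holds exactly when $x-w\in\partial\Psi_V(w)$, and the minimum above has gradient $x-P_V(x)$. Hence

$$\nabla F_V(x)=x+(\kappa-1)P_V(x),$$

which gives the strong convexity and the Lipschitz bound.

**First**, we prove (a). Since $\Psi_V$ is minimal on the ball of radius $a$, we have $P_V(w)=w$ for $\|w\|\le a$. In particular $\nabla F_V(0)=0$. For $v\in V$, the affine function $\ell_v\le\Psi_V$ agrees with $\Psi_V$ at $av$. So $(C_1-a)v\in\partial\Psi_V(av)$. Therefore $P_V(C_1v)=av$ and $\nabla F_V(C_1v)=\lambda v$.

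**Second**, we prove (c). For $s\ge1$ we have $(s-1+a)u\in\partial\Psi_\emptyset((1-a)u)$. Thus $P_\emptyset(su)=(1-a)u$, which gives the equality. Monotonicity gives $\langle P_V(su),u\rangle\ge\langle P_V(au),u\rangle=a$, which gives the inequality.

**Third**, we prove (b). By symmetry, $w=P_\emptyset(x)$ is a nonnegative multiple of $x$, and $\|w\|\le1-a$. If $\ell_v(w)\le\Psi_\emptyset(w)$ for all $v\in V$, then $\Psi_V\ge\Psi_\emptyset$ with equality at $w$. In that case $P_V(x)=w$, and the two gradients agree.

Otherwise $\ell_v(w)>\Psi_\emptyset(w)$ for some $v\in V$. Then $w\ne0$ and

$$(C_1-a)\langle v,w\rangle>a\|w\|+a(C_1-2a).$$

Dividing by $(C_1-a)\|w\|$ gives

$$\frac{\langle v,x\rangle}{\|x\|}>\beta:=\frac{a(1+C_1-3a)}{(1-a)(C_1-a)}>0.$$

Since $1-2a=\tau$ and $C_1-2a=\kappa\tau$,

$$0<1-\beta=\frac{\kappa\tau^2}{(1-a)(C_1-a)}\le\frac{4\kappa\tau^2}{C_1}=\frac{4\psi(C_1)^2}{\psi(\kappa)^2}.$$

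So (b) holds with $\phi=\arccos\beta$.

Finally, $\psi(C_1)/\psi(C)\le(C_1-1)/(C-1)\le1.05$. Hence $\sin\phi\le\sqrt{2(1-\beta)}\le1.05\sqrt8\,\theta<3\theta$. ∎

For vectors $h_1,\dots,h_n$, let $h_S$ denote their average over $S$.

**Lemma 3.** *In a large system there are $h_1,\dots,h_n\in\mathbb R^d$ such that $h_{S_0}=0$, $\|h_S\|\le1$ for all $S\in\mathcal S$, and every unit vector is within $\eta$ of some $h_S$ with $S\in\mathcal S$.*

*Proof.* All nonzero vectors below are given to agents of $S_0$, in opposite pairs. The other agents receive zero. Hence $h_{S_0}=0$.

Under the first condition, take an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. For each net point $u$, give $k$ agents the vector $\frac{n-k}{k}u$ and $k$ agents its negative. Then $h_S=-\frac1{|S|}\sum_{i\notin S}h_i$ has norm at most $1$. Removing the $k$ negative copies for $u$ gives $h_S=u$.

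Under the second condition, we use that $\ell_2^d$ embeds linearly in $\ell_1^k$ with distortion $1+\zeta$ whenever $0<\zeta<1$ and $k\ge cd/\zeta^2$, for an absolute constant $c$ [21]. This gives $q_1,\dots,q_k$ with

$$1-\eta^2/2\le\sum_{j=1}^k|\langle q_j,v\rangle|\le1\qquad\text{for all unit }v.$$

Give $2k$ agents the vectors $\pm(n-k)q_j$. Then $\langle h_S,v\rangle\le1$ for all $S\in\mathcal S$ and unit $v$, so $\|h_S\|\le1$. Given $v$, remove from each pair a vector having the smaller inner product with $v$. The remaining set $S$ has $\langle h_S,v\rangle\ge1-\eta^2/2$, and thus $\|h_S-v\|\le\eta$. ∎

We also need a bound on the normalized measure of a cap of angular radius $\varphi\le\pi/2$:

$$\frac{\int_0^\varphi\sin^{d-2}t\,dt}{2\int_0^{\pi/2}\sin^{d-2}t\,dt}\le\frac12\sin^{d-1}\varphi. \tag{4}$$

It follows from the substitution $\sin t=\sin\varphi\sin s$, for which $dt\le\sin\varphi\,ds$.

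### A.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take the vectors of Lemma 3. Let $I_V$ be the instance with costs

$$Q_i(x)=F_V(x)-\lambda\langle h_i,x\rangle.$$

Every such instance has $z=0$.

**First**, $I_\emptyset$ must be accepted. By Lemma 2(c),

$$\langle\nabla Q_S(su),u\rangle\ge s-1\qquad(S\in\mathcal S,\ \|u\|=1,\ s\ge1). \tag{5}$$

So no minimum point $x_S$ has norm greater than $1$.

**Second**, $I_{\{v\}}$ must be rejected for every unit $v$. Choose $S\in\mathcal S$ with $\|h_S-v\|\le\eta$. By Lemma 2(a) and strong convexity,

$$\|x_S-C_1v\|\le\|\nabla Q_S(C_1v)\|\le\lambda\eta\le\Delta/2. \tag{6}$$

Hence $\rho\ge C+\Delta/2$.

**Third**, consider a test with at most $T$ rounds. Draw $v$ uniformly from the sphere, independently of the test's coins, and run the test on $I_\emptyset$. By (4), some query lies in $K_v$ with probability at most $\frac T2\sin^{d-1}\phi$. If none does, Lemma 2(b) shows that the run on $I_{\{v\}}$ with the same coins is identical. The two acceptance probabilities differ by at least $1/3$, so $T\ge\frac23(\sin\phi)^{-(d-1)}$. Take $\vartheta=\sin\phi$. ∎

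*Proof of Theorem 3.* Let $h_1,\dots,h_n$ be the vertices of a regular simplex centered at the origin. Then $\|h_S\|^2$ is proportional to $(n-|S|)/|S|$. Scale so that $\|h_S\|=1$ when $|S|=n-r$. Larger sets then have smaller norm. Distinct sets $S,S'$ of size $n-r$ satisfy

$$\langle h_S,h_{S'}\rangle=1-\frac{n\,|S\setminus S'|}{r(n-r)}\le1-\frac1r\le1-18\theta^2\le\cos2\phi.$$

The $\binom nr$ cones $K_{h_S}$ are therefore disjoint. Repeat the preceding proof with $v$ uniform among these vectors $h_S$. Each query lies in $K_v$ with probability at most $1/\binom nr$. ∎

## Appendix B. Proofs of theorems in Section 4

### B.1 Proof of Theorem 4

We use the following result [22]. Suppose that $t\ge2$ players hold subsets of a set of size $M$. The subsets are either pairwise disjoint, or share one element and are otherwise disjoint. Every randomized broadcast protocol that distinguishes the two cases with error at most $1/3$ communicates $\Omega(M/t)$ bits.

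**First**, we describe the reduction, keeping the notation of Appendix A. Let $U$ be a maximal set of unit vectors with pairwise angles at least $2\phi$. The cones $K_v$, $v\in U$, are disjoint. By maximality, the caps of radius $2\phi$ about the points of $U$ cover the sphere. Since $\sin\phi<3\theta\le\frac12$, inequality (4) gives $|U|\ge(6\theta)^{-(d-1)}$.

Let $t=\lceil200C\rceil\le n$, and divide the agents into $t$ groups of size at most $2n/t$. Player $j$ holds $V_j\subseteq U$ and simulates group $j$, with costs

$$Q_i(x)=F_{V_j}(x)-\lambda\langle h_i,x\rangle,$$

where the $h_i$ come from Lemma 3. Player 1 also simulates the server. The reference point is always $z=0$. Since $(C-1)/(\kappa-1)\le\theta\le\frac16$, we have $\Delta=(C-1)/20$.

**Second**, suppose that the sets $V_j$ are pairwise disjoint. Let $S\in\mathcal S$, and suppose that $x_S=su$ with $\|u\|=1$ and $s\ge1$. This point lies in at most one cone. By Lemma 2(b), at most one group $j$ has $\nabla F_{V_j}(x_S)\ne\nabla F_\emptyset(x_S)$.

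As $|S|\ge n/2$, that group makes up a fraction $\alpha\le4/t\le1/(50C)$ of $S$. Lemma 2(c) gives

$$0=\langle\nabla Q_S(x_S),u\rangle\ge s-1-\alpha(C_1-1).$$

Therefore $\rho\le\epsilon$, where we set $\epsilon=1+0.021(C-1)/C$.

**Third**, suppose that some $v$ belongs to every $V_j$. Then (6) holds as before, and

$$\rho\ge C+0.025(C-1)>C\epsilon.$$

A $C$-test with threshold $\epsilon$ thus distinguishes the two cases, and must communicate $\Omega(|U|/t)$ bits. ∎

### B.2 Proof of Theorem 5(a)

Write $A(S)=\sum_{i\in S}A_i$ and $b(S)=\sum_{i\in S}b_i$. Call a pair $(S,\widehat S)$ *admissible* if it is as in Definition 1. The *signature* of any pair is

$$\sigma=\big(A(S),b(S),A(\widehat S),b(\widehat S)\big).$$

By Cramer's rule, an admissible pair has

$$\|x_S-x_{\widehat S}\|^2=\frac{N(\sigma)}{D(\sigma)},\qquad D(\sigma)=\big(\det A(S)\det A(\widehat S)\big)^2,$$

where $N$ and $D$ are polynomials of degree at most $4d$. Let $L$ be the number of monomials of degree at most $4d$ in the entries of $\sigma$. It depends only on $d$.

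**First**, we control the denominator. Say that $J$ *anchors* $S$ if

$$J\subseteq S,\qquad |J|\le d,\qquad A(J)\succ0,\qquad A_i\preceq d^2A(J)\ \text{ for all }i\in S.$$

Every $S$ with $A(S)\succ0$ has an anchor. To see this, write each $A_i$, $i\in S$, as a sum of $d$ matrices $uu^\top$. Among all these vectors $u$, choose a basis of maximum volume, and let $J$ be the set of agents that supply it. By Cramer's rule, every $u$ has coordinates in $[-1,1]$ in this basis. The Cauchy–Schwarz inequality gives $uu^\top\preceq d\,A(J)$, and so $A_i\preceq d^2A(J)$.

If $J$ anchors $S$, then $A(J)\preceq A(S)\preceq nd^2A(J)$. The algorithm tries all $O(n^{2d})$ choices of $(J,\widehat J)$ with $A(J),A(\widehat J)\succ0$. For one choice, let $\mathcal F$ be the family of admissible pairs in which $J$ anchors $S$ and $\widehat J$ anchors $\widehat S$. On $\mathcal F$, the value of $D$ varies by a factor of at most

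$$\Lambda=(nd^2)^{4d}.$$

Each agent has three possible positions: in $\widehat S$, in $S\setminus\widehat S$, or outside $S$. Apart from the conditions on the two sizes, membership in $\mathcal F$ restricts the position of each agent separately.

**Second**, we describe the dynamic program. Let $\zeta=\delta/(nL\Lambda)$. Start with the empty pair. At step $i$, extend each stored pair by every permitted position of agent $i$, and group the results by $(|S|,|\widehat S|)$. Thin each group $X$ as follows.

1. Map each member to the vector of its $L$ monomials.
2. Among these vectors, choose a maximum-volume basis of their span. All coordinates in this basis lie in $[-1,1]$.
3. Divide the coordinate space into cubes of side $\zeta$, and store one member from each occupied cube.

A polynomial $p$ of degree at most $4d$ is linear in the monomials. So if the member with signature $\sigma$ is represented by the stored member with signature $\sigma'$, then

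$$|p(\sigma)-p(\sigma')|\le L\zeta\max_X|p|\qquad\text{for every such }p. \tag{7}$$

After step $n$, evaluate all stored admissible pairs. Return the best one over all choices of anchors.

Each of the at most $(n+1)^2$ groups keeps at most $(2/\zeta+1)^L$ members. For fixed $d$ this is polynomial, and so is exhaustive search for the basis. The numbers involved are fixed-degree rational functions of boundedly many subset sums, so they have polynomial length.

**Third**, we bound the error. Let $\pi_0$ be an optimal pair, and consider the run with its anchors. Put $p=(\epsilon^\star)^2D-N$. On $\mathcal F$ we have $0\le p\le(\epsilon^\star)^2D$, and $p(\pi_0)=0$.

We construct $\pi_1,\dots,\pi_n\in\mathcal F$ such that the restriction of $\pi_i$ to the first $i$ agents is stored at step $i$. By induction, the restriction of $\pi_{i-1}$ to these agents belongs to some group $X$ of step $i$. Replacing it by any member of $X$ preserves the sizes and the permitted positions, and so gives a member of $\mathcal F$. Let $\pi_i$ be obtained by using its stored representative.

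The agents after $i$ add a fixed vector $\omega$ to the signature. Applying (7) to the polynomial $p(\,\cdot+\omega)$ gives

$$|p(\pi_i)-p(\pi_{i-1})|\le L\zeta\max_{\mathcal F}|p|.$$

Summing over $i$,

$$p(\pi_n)\le nL\zeta\,(\epsilon^\star)^2\Lambda D(\pi_n)=\delta(\epsilon^\star)^2D(\pi_n).$$

Thus $N(\pi_n)/D(\pi_n)\ge(1-\delta)(\epsilon^\star)^2$. The pair $\pi_n$ is among those evaluated, which proves (a). ∎

### B.3 Proof of Theorem 5(b)

It is NP-complete to decide whether nonzero integers $a_1,\dots,a_m$ have a nonempty subset with sum zero. Given such integers, let

$$t_i=\frac{a_i}{\max_j|a_j|},\qquad \tau=\frac1{m\max_j|a_j|}.$$

Take $n=m+1$, $f=0$ and $r=m$. Set

$$A_i=\begin{pmatrix}1&t_i\\t_i&3\end{pmatrix},\quad b_i=\begin{pmatrix}1\\2t_i\end{pmatrix}\quad(i\le m),\qquad A_n=\frac{100m}{\tau^2}I,\quad b_n=0.$$

All these matrices are positive definite.

If $n\in S$, then $\|b(S)\|\le3m$ and $A(S)\succeq A_n$, so $\|x_S\|\le0.03\tau^2$. This applies in particular to $z=x_{[n]}$.

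If $n\notin S$, let $t\in[-1,1]$ be the average of the $t_i$ over $S$. Then

$$x_S=\frac{(3-2t^2,\ t)}{3-t^2},\qquad \|x_S\|^2=1-\frac{t^2(5-3t^2)}{(3-t^2)^2}\le1-\frac29t^2.$$

If the integers indexed by $S$ sum to zero, then $\|x_S\|=1$. Otherwise $|t|\ge\tau$, and $\|x_S\|\le1-\tau^2/9$.

Consequently $\epsilon^\star\ge1-0.03\tau^2$ if a zero-sum subset exists, and $\epsilon^\star\le1-0.08\tau^2$ if none does. The costs are therefore $(0,r;1-0.05\tau^2)$-redundant exactly when there is no zero-sum subset. ∎
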